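# Bayesian Pose Graph Sampling in Quasi-Polynomial Time at Fixed Small Noise on Grids of Dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that samples the posterior of the Bingham–Gaussian pose graph model on arbitrarily large grids, at a noise level that does not shrink with the graph. The measurement graph is a cubic grid of dimension $d\ge3$ whose side is a power of two. The data are drawn from the model, with a uniform prior on rotations and isotropic rotation noise. The Bingham concentration must exceed a constant depending only on $d$ and the translation signal-to-noise ratio. Under these assumptions, the algorithm reaches inverse-polynomial expected total variation error in quasi-polynomial time. The proof adds a hierarchy of latent block rotations to the model. We show that conditioning on any one level makes everything below it spatially mixing, with the same constants at all levels. The main tool is a finite-size mixing criterion for Bayesian posteriors that needs to hold only on average over the data and the boundary conditions.

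## 1 Introduction

Structure from motion and simultaneous localization and mapping both merge many noisy relative poses into one map. A system that acts on such a map also needs to know how far it can be trusted. Birdal, Şimşekli, Eken and Ilic [1] addressed this with a Bayesian model of the pose graph, using Bingham noise on rotations and Gaussian noise on translations, and proposed tempered geodesic MCMC to sample it. They point out that the chain may stay near a local minimum for exponentially long. Their work leaves open whether the posterior of a large, sparse pose graph can be sampled efficiently by any method.

The natural regime for this question is *fixed noise*, because a sensor does not improve when the map grows. This regime has two difficulties. First, a positive fraction of the vertices have all their residuals close to a common half-turn. The true configuration is itself a posterior sample, so the negative log-posterior has linearly many directions of negative curvature at a typical sample. Second, slowly varying rotations of the map are cheap, so the posterior is correlated at every length scale. The first difficulty obstructs arguments based on convexity, and the second obstructs those based on correlation decay.

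Earlier guarantees mostly concern point estimation. SE-Sync certifies the maximum likelihood solution below a noise threshold that depends on the instance [2]. On grids with $d\ge3$, distant relative rotations can be estimated at fixed small noise [3], and the posterior has long-range order [3, 4]. A block algorithm for estimation over $\mathbb Z_2$ with side information appears in [5]. Posterior samplers are known for $\mathbb Z_2$ synchronization on the complete graph [6], most recently in total variation throughout the recovery regime [7]. The low-temperature mixing theorem for Langevin dynamics on manifolds in [8] assumes that there are no spurious local minima and that the inverse temperature grows with the dimension. For pose graphs on grids at fixed small noise, the best sampling guarantee we know of comes from discretization and dynamic programming, which take time $\exp(\tilde O(n^{1-1/d}))$ for $n$ poses.

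We reduce this to $\exp(\mathrm{polylog}\,n)$. For the well-specified isotropic model of Section 3, with $d\ge3$ and a large enough constant concentration, our contributions are:

- A hierarchy of block rotations in which each level is locally close to Gaussian given the next one (Propositions 1 and 2).
- An average-case finite-size criterion for spatial mixing of posteriors (Lemma 1).
- Conditional spatial mixing at every level, uniformly in the size of the graph (Theorem 1).
- A quasi-polynomial-time sampler, accurate in total variation, for the joint posterior of all rotations and translations (Theorem 2).

Several ideas come from elsewhere. Noisy block variables go back to Bell and Wilson [9], and our averaging of measurements follows Bałaban [10]. Sampling scale by scale from conditional laws has been proposed and tested numerically [11, 12]. Lemma 1 adapts disagreement percolation [13] and finite-size criteria [14], which classically use worst-case boundary conditions. Conditional mixing of hidden Markov fields is studied in [15]. The sampler combines sampling from an approximate Markov property [16] with nested importance weights [17].

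## 2 Preliminaries and Technical Background

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}A^\top B$, $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Grid edges point in the positive coordinate directions, and $\nabla f_{xy}=f_x-f_y$. The constants $c,C>0$ depend only on $d$, while $c_M,C_M$ may also depend on a block size $M$.

**Rotations.** For $v\in\mathbb R^3$, let $[v]$ be its skew matrix and $e^v=\exp[v]$. The logarithm of a rotation is its rotation vector, of length at most $\pi$. For all $v_1,\dots,v_J$,
$$\Big|\log(e^{v_1}\cdots e^{v_J})-\sum v_i\Big|\le C\Big(\sum|v_i|\Big)^2.\tag{1}$$
We write $\operatorname{Proj}A$ for a measurably chosen rotation nearest to $A$.

**The Bingham distribution.** Let $\mathcal B(A)$ be the law on $SO(3)$ with Haar density proportional to $\exp(\frac12\langle g,A\rangle)$. On unit quaternions this is a Bingham distribution [18]. In particular, $\mathcal B(\kappa I)$ has concentration matrix $\operatorname{diag}(0,-2\kappa,-2\kappa,-2\kappa)$.

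**Conditional laws.** For a $\mathcal G$-measurable random probability measure $\nu$, put
$$\operatorname{err}(X\mid\mathcal G;\nu)=\mathbb E\,\|\operatorname{Law}(X\mid\mathcal G)-\nu\|_{TV}.$$
By convexity, this does not increase when $\mathcal G$ is replaced by a smaller $\sigma$-field for which $\nu$ is still measurable.

**Standard inequalities.** We use the following three.

- For independent centered $Z_i$, Rosenthal's inequality [19] gives $\|\sum Z_i\|_8\le C(\sum\|Z_i\|_2^2)^{1/2}+C(\sum\|Z_i\|_8^8)^{1/8}$.
- On a grid cube of side $\ell$, $\sum|f-\operatorname{avg}f|^2\le C\ell^2\sum|\nabla f|^2$.
- A Gaussian with covariance at most $aI$, conditioned on a ball, satisfies $\operatorname{Var}f\le a\,\mathbb E|\nabla f|^2$ [20].

## 3 The Proposed Model

**Poses and measurements.** Let $\Omega$ be a rectangular box in $\mathbb Z^d$, $d\ge3$. The grid specifies which pairs of poses are measured. The poses are independent, with $g_i$ uniform on $SO(3)$ and $t_i\sim\mathcal N(0,\sigma_p^2I)$. Given the poses, each edge $ij$ carries independent measurements $Y_{ij}$ and $t_{ij}$ with
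$$g_iY_{ij}g_j^{-1}\sim\mathcal B(\kappa I),\qquad t_{ij}\sim\mathcal N(t_j-g_j^{-1}g_it_i,\ \sigma^2I).\tag{2}$$
This is the model of [1] with isotropic noise and a uniform rotation prior, written for the transposed rotation matrices. All probabilities refer to this generative model.

**Block rotations.** We add latent variables that leave the posterior of $(g,t)$ unchanged. Fix a power of two $M$. A *level-$k$ site* is an aligned cube of side $M^k$. These sites again form a grid, and each level-$(k+1)$ site $B$ is a *block* of $M^d$ level-$k$ sites. Set
$$s_k=\kappa^{-1/2}M^{k(1-d/2)},\qquad g^0=g,\qquad Y^0=Y.$$
Level $k+1$ is built from level $k$ in three steps.

1. In each block $B$, choose rotations $(a_x)_{x\in B}$ that minimize $\sum_{xy\subset B}|a_xY^k_{xy}-a_y|^2$ up to an additive error $s_k^2$. They are fixed functions of the measurements inside $B$, found by searching a net.
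2. Independently over blocks, draw
$$g^{k+1}_B\sim\mathcal B(s_{k+1}^{-2}A_B),\qquad A_B=\operatorname{avg}_{x\in B}\,g^k_xa_x^{-1}.$$
3. For an edge $BB'$ and $x\in B$, let $x'$ be the translate of $x$ in $B'$. Let $Y^k(x\to x')$ be the product of $Y^k$ along the straight path from $x$ to $x'$. Put
$$Y^{k+1}_{BB'}=\operatorname{Proj}\big(\operatorname{avg}_{x\in B}\,a_xY^k(x\to x')a_{x'}^{-1}\big).$$

The residuals of the hierarchy are
$$\eta^k_{xy}=\log\big(g^k_xY^k_{xy}(g^k_y)^{-1}\big),\qquad \zeta_B^{k+1}=\log\big(g_B^{k+1}(\operatorname{Proj}A_B)^{-1}\big).$$
Put $\bar\zeta^0=0$ and $\bar\zeta^{k+1}_B=\zeta_B^{k+1}+\operatorname{avg}_B\bar\zeta^k$. For an edge field $f$, let $(\mathcal Tf)_{BB'}$ be the average over $x\in B$ of the sum of $f$ along $x\to x'$. Then $\mathcal T\nabla=\nabla\operatorname{avg}$, and $\mathcal T^m$ is the same operation for blocks of side $M^m$.

**Proposition 1.** *Suppose $M\ge M_0(d)$ and $\kappa\ge\kappa_1(d,M)$. Then at every level the entries of $\eta^k,\zeta^k,\bar\zeta^k$ are centered and have $L^8$ norm at most $Cs_k$. Moreover, on every edge,*
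$$\|\eta^k-\mathcal T^k\eta^0-\nabla\bar\zeta^k\|_2\le C_M\kappa^{-1/2}s_k.\tag{3}$$

Thus the relative error of linearization stays small at all scales. Complete proofs of this and the later statements are in the appendix.

## 4 Multiscale Sampling of the Pose Graph Posterior

**Connection between conditioning and locality.** Fix another power of two $K$. A *stage-$k$ cell* is an aligned cube of $K^d$ level-$k$ sites. At stage $k$ we allow any box $\Omega$ made of such cells, and measure distance between cells in $\ell^\infty$. For a set $U$ of cells, define:

- the hidden variables $X^k_U$, consisting of $t,g^0,\dots,g^{k-1}$ inside $U$;
- the observed variables $O^k_U$, consisting of the measurements on edges touching $U$ and of $g^k$ on the level-$k$ sites in or adjacent to $U$.

Write $O^k=O^k_\Omega$. We omit $k$ when it is clear. Each block factor of the joint density lies within one cell, and the variables inside disjoint regions are independent. This gives two properties.

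**(P1)** $\operatorname{Law}(X_U\mid O,X_{U^c})$ depends only on $O_U$ and on $X$ in the cells adjacent to $U$.

**(P2)** The pairs $(X_U,O_U)$ are independent for sets $U$ at mutual distance at least 3.

Let $N=N(b)$ be the set of cells within distance 1 of a cell $b$. We say that *criterion $\mathsf C(\varepsilon)$* holds if, for every $b$ and every $S\subset N\setminus\{b\}$, some $\nu$ depending only on $(O_N,X_S)$ satisfies
$$\operatorname{err}(X_b\mid O,X_{S\cup N^c};\nu)\le\varepsilon.$$

The next result carries this criterion from one stage to the next. Let $b,N,S$ be as above at stage $k+1$. Let $b^+$ be $b$ enlarged by half its side in every direction and intersected with $\Omega$. Let $W$ be the set of level-$k$ sites outside $S$ that are in or adjacent to $b^+$.

**Proposition 2.** *Fix $M\ge M_0$, $\sigma_p/\sigma$ and $\varepsilon>0$. For every large enough $K$, and then every large enough $\kappa$, the following holds for all $k,\Omega,b,S$. There are rotations $\hat g_x$ and a vector $\mu$, depending only on $(O_N^{k+1},X_S^{k+1})$, and a deterministic matrix $c_MI\preceq\Gamma\preceq C_MI$, such that*
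$$\operatorname{err}(g^k_W\mid O^{k+1},X^{k+1}_{S\cup N^c};\nu)\le\varepsilon,$$
*where $\nu$ is the law of $(e^{s_kw_x}\hat g_x)_{x\in W}$ for $w\sim\mathcal N(\mu,\Gamma\otimes I_3)$.*

**Construction of the algorithm.** An *$R$-tile* is an aligned cube of $R^d$ cells, intersected with the box. We take $R$ polylogarithmic and round all latent variables to fine bins, as specified in Appendix D.

We recursively define a distribution $q_k$ that approximates $\operatorname{Law}(X^k_{S^c}\mid O^k,X^k_S)$. Its inputs are a box, the observations $O^k$, a set $S$ of tiles with given values, and an ordering of the other tiles. It visits those tiles in order, samples each from a distribution $q_k^b$, and adds it to $S$.

Split $X^k$ into its *top layer* $g^{k-1}$ and its *lower part* $X^{k-1}$. For $k=0$, the top layer is $t$, the lower part is empty, and $q_{-1}=1$. The distribution $q^b_k$ is built as follows.

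1. Restrict the model to the box $\Omega_b$ of tiles within two tiles of $b$. Let $\bar p$ be its rounded joint density, with the observed and already fixed values inserted.
2. For every value $\mathbf h$ of the top layer on $\Omega_b\setminus S$, draw one lower part $\mathbf x(\mathbf h)\sim q_{k-1}(\cdot\mid\mathbf h)$ on $\Omega_b\setminus S$, visiting the tiles inside $b$ first. Set
$$\hat Z(\mathbf h)=\frac{\bar p(\mathbf h,\mathbf x(\mathbf h))}{q_{k-1}(\mathbf x(\mathbf h)\mid\mathbf h)},\qquad \rho(\mathbf h)\propto\hat Z(\mathbf h).$$
3. Let $q_k^b$ be the marginal on $b$ of $\rho(\mathbf h)\,q_{k-1}(\mathbf x\mid\mathbf h)$.

Each stage has its own independent random seed, drawn once and reused for every draw in its step 2. Given the seeds, each $q_k$ is a fixed distribution that can be both sampled and evaluated. The marginal in step 3 is computable because the tiles inside $b$ come first.

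Let $k_*$ be the first stage whose cells are larger than the whole grid. At that stage we perform steps 1–3 once, with $b=\Omega$, $S=\emptyset$ and no variable $g^{k_*}$. We draw from the result using fresh randomness and return $(g^0,t)$.

**Theoretical analysis.** The first theorem describes the structure of the posterior.

**Theorem 1.** *Let $d\ge3$. There are $M$, $K$ and $\kappa_0$, depending only on $d$ and $\sigma_p/\sigma$, such that the following holds in model (2) for $\kappa\ge\kappa_0$. At any stage $k$, let $R$ be a power of two and let $U,S\subset\Lambda$ be unions of $R$-tiles with $\operatorname{dist}(U,\Lambda^c)>R$. Then*
$$\operatorname{err}\big(X_U\mid O,X_{S\cup\Lambda^c};\ \operatorname{Law}(X_U\mid O_\Lambda,X_S)\big)\le C|U|\exp(-cR^{1/6}),\tag{4}$$
*where $|U|$ counts cells.*

The second theorem is our main result. Running time counts real arithmetic operations, including elementary functions and $3\times3$ singular value decompositions.

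**Theorem 2.** *Let $\Omega$ be a cube in $\mathbb Z^d$, $d\ge3$, with $n$ vertices and side a power of two. Let the data follow model (2) with $\kappa\ge\kappa_0(d,\sigma_p/\sigma)$. For every $\delta\in(0,1/2)$, the law $\hat\pi$ of the algorithm's output satisfies*
$$\mathbb E\,\big\|\hat\pi(\cdot\mid\mathrm{data})-\operatorname{Law}(g,t\mid\mathrm{data})\big\|_{TV}\le\delta .$$
*The running time is at most $\exp\big(C'\log^{12d+3}(n\kappa/\delta)\big)$, where $C'$ depends only on $d,\sigma,\sigma_p$.*

*Sketch of the proofs.* Lemma 1 amplifies $\mathsf C(\varepsilon_0)$, for a constant $\varepsilon_0$, into (4). By (4) at stage $k$, a distant boundary can affect a stage-$(k+1)$ cell essentially only through the boundedly many rotations $g^k_W$. Proposition 2 shows that it barely affects those. This restores $\mathsf C(\varepsilon_0)$ at stage $k+1$. All estimates are averages under the generative model, so we never need to bound the posterior at exceptional configurations. Finally, the sampling error grows by a factor $O(n)$ per stage over $O(\log n)$ stages, and a polylogarithmic $R$ compensates for this. ∎

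## 5 Conclusion

On grids of dimension at least three, the well-specified isotropic pose graph posterior can be sampled in quasi-polynomial time at a small constant noise level. Its non-convexity and long-range correlations therefore do not force an exponential cost.

This is a complexity result. The exponent is far too large for practical use, and we prove nothing about the mixing time of the chain in [1]. Polynomial running time, anisotropic noise, and a threshold $\kappa_0$ independent of $\sigma_p/\sigma$ are not obtained here.

# Appendix

## A Proof of Proposition 1

**One block.** For $x\in B$ put
$$Q_x=g^k_xa_x^{-1},\qquad \bar Q_B=\operatorname{Proj}A_B,\qquad P_x=Q_x\bar Q_B^{-1},\qquad H=\operatorname{avg}_BP_x.$$
Let $\omega^2=M^{2-d}(s_k^2+\sum_e|\eta^k_e|^2)$. The sum runs over the edges inside the block, or inside the pair of adjacent blocks, under consideration.

On an edge inside $B$,
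$$|Q_x-Q_y|\le|g^k_xY^k_{xy}-g^k_y|+|a_xY^k_{xy}-a_y|.$$
Since $g^k$ is a competitor in the definition of $a$, the grid Poincaré inequality gives $\operatorname{avg}|Q_x-A_B|^2\le C\omega^2$. Also $|\bar Q_B-A_B|\le|Q_x-A_B|$ for every $x$. First-order optimality of $\bar Q_B$ says that $H$ is symmetric, so $H-I=-\frac12\operatorname{avg}(P_x-I)^\top(P_x-I)$. Therefore
$$\operatorname{avg}|P_x-I|^2\le C\omega^2,\qquad |H-I|\le C\omega^2.\tag{5}$$

Given the data and the lower levels, $e^{\zeta_B}\sim\mathcal B(s_{k+1}^{-2}H)$. Because $H$ is symmetric, this law is invariant under inversion. Hence $\zeta_B$ is conditionally centered. For a unit vector $v$,
$$\langle e^{\theta v}-I,H\rangle=-(1-\cos\theta)(\operatorname{tr}H-v^\top Hv).$$
When $\omega^2\le c$, it follows that $\zeta_B/s_{k+1}$ has conditional moments up to order 16 bounded by $C$. When $\omega^2>c$, we have $|\zeta_B|+|\zeta_B|^2\le C\omega^2$. Thus
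$$\|\zeta_B\|_8+\||\zeta_B|^2\|_8\le C(s_{k+1}+\|\omega^2\|_8).\tag{6}$$
The same calculation with $H=I$ gives $\|\eta^0\|_8\le Cs_0$.

**One edge.** Let $E_x$ be the product of the $e^{\eta^k}$ along $x\to x'$. The average over $x$ of the squared path sum of $|\eta^k|$ is at most $\omega^2$. By (5),
$$\bar Q_B\big(\operatorname{avg}a_xY^k(x\to x')a_{x'}^{-1}\big)\bar Q_{B'}^{-1}=\operatorname{avg}P_x^{-1}E_xP_{x'}=e^{\mathcal T\eta^k}+O(\omega^2).$$
Passing to a nearest rotation at most doubles this error. Multiplying by $e^{\zeta_B}$ on the left and $e^{-\zeta_{B'}}$ on the right, and using (1), we get
$$\eta^{k+1}=\mathcal T\eta^k+\nabla\zeta^{k+1}+\xi^{k+1},\qquad|\xi^{k+1}_{BB'}|\le C(\omega^2+|\zeta_B|^2+|\zeta_{B'}|^2).\tag{7}$$
This holds for all configurations: for $\omega\ge1$ it follows from $|\mathcal T\eta^k|\le\omega$. Iterating gives
$$\eta^k=\mathcal T^k\eta^0+\nabla\bar\zeta^k+\sum_{j=1}^k\mathcal T^{k-j}\xi^j.\tag{8}$$

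**Cancellation.** Multiplying every $g^j_x$ on the left by one fixed rotation preserves the joint law and rotates every $\eta^j$. So $\eta^j$ is centered, and by (7) so is $\xi^j$.

The values of $\eta^j$ and $\xi^j$ on an edge depend only on variables inside the union of its two endpoints. The edges split into $2d$ matchings, and within each matching these values are independent. A row of $\mathcal T^m$ has at most $2M^{md}$ nonzero entries, each at most $M^{m(1-d)}$. For $f=\eta^j$ or $f=\xi^j$, taking the largest norm over entries, we obtain
$$\|\mathcal T^mf\|_2\le CM^{m(1-d/2)}\|f\|_2,\qquad\|\mathcal T^mf\|_8\le CM^{m(1-d/2)}\big(\|f\|_2+M^{-3dm/8}\|f\|_8\big).\tag{9}$$

**Induction.** Suppose $\|\eta^j\|_8\le\beta s_j$ for all $j\le k$, where $\beta\ge1$. At level $j$ we have $\|\omega^2\|_4\le CM^2\beta^2s_j^2$. Rosenthal's inequality and $|\eta|^{16}\le\pi^8|\eta|^8$ give
$$\|\omega^2\|_8\le C\big(M^2\beta^2s_j^2+M^{2-7d/8}\beta s_j\big)=Cs_{j+1}\big(M^{1+d/2}\beta^2s_j+M^{1-3d/8}\beta\big).$$
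Since $d\ge3$, the exponent $1-3d/8$ is negative. The right side is therefore at most $s_{j+1}$ if $M$ is large given $\beta$, and $\kappa$ is large given both. Then (6) and (7) yield
$$\|\zeta^{j+1}\|_8+\|\xi^{j+1}\|_8\le Cs_{j+1},\qquad\|\xi^{j+1}\|_2\le CM^2\beta^2s_j^2.$$

The $\zeta^j$ are independent across sites. Their average over a level-$(k+1)$ site thus has $L^8$ norm at most $Cs_{k+1}M^{-(k+1-j)}$, and so $\|\bar\zeta^{k+1}\|_8\le Cs_{k+1}$. Using (8), (9) and $\sum_js_j\le C\kappa^{-1/2}$,
$$\|\eta^{k+1}\|_8\le s_{k+1}\big(C+CM^{1+d/2}\beta^2\kappa^{-1/2}\big).$$
Here $C$ does not depend on $\beta$ or $M$. Choosing $\beta=C+1$, then $M$, then $\kappa$, closes the induction. The $L^2$ bound in (9), applied to (8), gives (3). ∎

We also record that $\|\omega\|_8\le C_Ms_k$ at level $k$.

## B Proof of Proposition 2

We first compute the score of the posterior in terms of the residuals. We then express the same combination of residuals through $g^k_W$ and known quantities. Comparing the two shows that the score is nearly that of a Gaussian.

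### B.1 A linear model

For $m\ge1$, subdivide each level-$k$ site of $N$ into $M^{md}$ *fine sites*. Consider pairs $f=(\phi,h)$, where $\phi$ is a function on fine sites and $h$ is a function on level-$k$ sites. Call $f$ *admissible* if both vanish on $S$. For $\lambda\in[1,2]$, define
$$D_mf=\Big(M^{m(1-d/2)}\nabla\phi,\ \ \lambda^{-1/2}(h-\operatorname{avg}\phi),\ \ -M^{d/2-1}\operatorname{avg}h\Big).$$
The three components are indexed by the fine edges inside $N$, the level-$k$ sites, and the level-$(k+1)$ sites. For $m=0$ we impose $\phi=h$.

For $x\in W$, let $G_m^x$ be the admissible pair satisfying
$$\langle D_mG^x_m,D_mf\rangle=h_x\quad\text{for all admissible }f=(\phi,h).\tag{10}$$
Put $(\Gamma_m)_{xy}=\langle D_mG_m^x,D_mG_m^y\rangle$. This is the $h$-component of $G_m^x$ at $y$.

Measure length in level-$(k+1)$ blocks. Let $\chi$ be a 1-Lipschitz cutoff equal to 1 within distance $3K/4$ of $b$, and to 0 beyond distance $3K/4+1$. It multiplies pairs through its values at the centers of sites. For $m'\ge m$, let $\Pi$ act as $M^{(m'-m)(d/2-1)}\mathcal T^{m'-m}$ on the first component and as the identity on the other two.

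Lemma 2 in Appendix E proves that $G_m^x$ is well defined and that
$$\sum h^2\le C_M|D_mf|^2,\qquad c_MI\preceq\Gamma_m\preceq C_MI,\tag{11}$$
$$|D_m(\chi G_m^x)-D_mG_m^x|\le C_Me^{-c_MK},\tag{12}$$
$$|\Pi^*D_mG_m^x-D_{m'}G^x_{m'}|\le\vartheta(m)\qquad(m'\ge m\ge1).\tag{13}$$
Here $\vartheta$ depends only on $d,M,K$, and $\vartheta(m)\to0$ as $m\to\infty$.

Now take $\lambda=\sum_{i=0}^{k-1}M^{-2i}$, or $\lambda=1$ if $k=0$, and put $\Gamma=\Gamma_k$. Collect the residuals in $N$ into the $\mathbb R^3$-valued array
$$\mathbf n=\big(\eta^0/s_0,\ \ \bar\zeta^k/(\sqrt\lambda\,s_k),\ \ \zeta^{k+1}/s_{k+1}\big).$$
Within each component the entries are independent, centered and bounded in $L^2$. Hence, for every deterministic scalar array $F$,
$$\|\langle F,\mathbf n\rangle\|_2\le C|F|.\tag{14}$$

Fix an integer $m_0\ge1$. Below, $o(1)$ denotes a quantity whose $L^2$ norm tends to zero as $\kappa\to\infty$, uniformly in $k,\Omega,b,S$, with $M,K,m_0$ and $\sigma_p/\sigma$ fixed.

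### B.2 The score

Let $f=(\phi,h)=\chi G_k^x$. Define a function $\psi$ on the sites of all levels as follows. Set $\psi^0=s_k\phi$ and $\psi^{k+1}=0$. For a level-$i$ site $B$ inside a level-$k$ site $z$, with $1\le i\le k$, set
$$\psi^i_B=\operatorname{avg}_B\psi^{i-1}+s_k\lambda^{-1}M^{-2(k-i)}(h-\operatorname{avg}\phi)_z.$$
Then $\psi^k=s_kh$. The function $\psi$ vanishes on $S$ and near $N^c$, and we extend it by zero.

For a unit vector $v$, multiply each latent rotation on the left by $e^{\theta\psi v}$. Write the derivative at $\theta=0$ of the log joint density as $v\cdot\Sigma_x$. There are three kinds of factors.

*Rotation measurements.* An edge contributes
$$-\kappa\frac{\sin|\eta^0|}{|\eta^0|}(v\cdot\eta^0)\nabla\psi^0.$$
Replacing the fraction by 1 makes independent centered errors, each of $L^2$ norm at most $C|\nabla\psi^0|$.

*Translation measurements.* Given the poses, these contributions are independent and centered. Each has $L^2$ norm at most $C(\sigma_p/\sigma)|\nabla\psi^0|$. Since $\sum|\nabla\psi^0|^2\le\kappa^{-1}|D_kf|^2$, these terms and the preceding errors sum to $o(1)$.

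*Block factors.* The factor of a level-$i$ block $B$ is invariant under a common left rotation. Its contribution is therefore
$$\frac1{2s_i^2}\Big\langle e^{\zeta_B}-\mathbb E'e^{\zeta_B},\ [v]\operatorname{avg}_{y\in B}(\psi_y-\psi_B)P_y\Big\rangle,$$
where $\mathbb E'$ conditions on the data and the lower levels. Let $\operatorname{osc}_B=\max_{y\in B}|\psi_y-\psi_B|$. Using $\mathbb E'\zeta_B=0$ and (5), the contribution equals
$$-s_i^{-2}(v\cdot\zeta_B)(\psi_B-\operatorname{avg}_B\psi)+O\Big(s_i^{-2}\big(|\zeta_B|^2+\mathbb E'|\zeta_B|^2+\omega|\zeta_B|\big)\operatorname{osc}_B\Big).$$
The errors are centered and independent within a level. By Appendix A, each has $L^2$ norm at most $C_M\operatorname{osc}_B$.

At level $i$ we have $\sum_B\operatorname{osc}_B^2\le C_Ms_i^2|D_kf|^2$. For $i=k+1$ this follows from (11). For $i\le k$, the grid Poincaré inequality bounds the sum by
$$C_Ms_k^2M^{i(2-d)}\sum|\nabla\phi|^2+Cs_k^2M^{(d-4)(k-i)}\sum(h-\operatorname{avg}\phi)^2,$$
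which has the stated size. The errors from all levels thus total at most $C_M|D_kf|\sum_is_i=o(1)$.

Adding the main terms, and using $s_i^{-2}M^{(d-2)(k-i)}=s_k^{-2}$, gives
$$\Sigma_x=-\langle D_k(\chi G_k^x),\mathbf n\rangle+o(1).\tag{15}$$

Let $\mathcal G=\sigma(O^{k+1},X^{k+1}_{S\cup N^c})$, and let $p_H$ be the Haar density of $g^k_W$ given $\mathcal G$. Write $\partial_y$ for the gradient under $g^k_y\mapsto e^{s_kv}g^k_y$. Our transformation fixes the conditioned variables and preserves Haar measure on the others. Also $\chi=1$ on $W$ for large $K$. Differentiating under the integral therefore gives
$$\sum_{y\in W}\Gamma_{xy}\,\partial_y\log p_H=\mathbb E[\Sigma_x\mid\mathcal G,g^k_W].\tag{16}$$

### B.3 Identifying the linear term

Put $m=\min(k,m_0)$ and $j=k-m$. Define reference rotations in $N$ from the top down, by $\hat g^{k+1}=g^{k+1}$ and $\hat g^i_y=\hat g_B^{i+1}a_y$ for $y\in B$. They depend only on $O_N^{k+1}$. Let $u^i=\log(g^i(\hat g^i)^{-1})$, so that $u^{k+1}=0$ and
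$$e^{u_y}=P_ye^{-\zeta_B}e^{u_B}.$$

Only boundedly many sites of $N$ have level between $j$ and $k$. By Appendix A, their $u$-variables are $O(s_k)$ in $L^8$. So every quadratic error in (1) is $s_k\,o(1)$. Together with (5), this gives
$$\zeta_B=u_B-\operatorname{avg}_Bu+s_k\,o(1),\qquad\eta^j=\hat\eta+\nabla u^j+s_k\,o(1),$$
for blocks $B$ of levels $j+1,\dots,k+1$, where $\hat\eta_{yz}=\log(\hat g_yY^j_{yz}\hat g_z^{-1})$.

Set $\tilde u=u^j-\bar\zeta^j$. By (3) and telescoping, the following hold up to errors $s_k\,o(1)$:
$$\mathcal T^j\eta^0=\hat\eta+\nabla\tilde u,\qquad\bar\zeta^k=u^k-\operatorname{avg}\tilde u,\qquad\zeta^{k+1}=-\operatorname{avg}u^k.$$
With $m'=k$ in the definition of $\Pi$, these identities read
$$\Pi\mathbf n=(\hat\eta/s_j,0,0)+s_k^{-1}D_m(\tilde u,u^k)+o(1).$$

Both $\hat\eta$ and the restriction of $(\tilde u,u^k)$ to $S$ are functions of $(O^{k+1}_N,X^{k+1}_S)$. Pair the last display with $D_mG_m^x$ and apply (10) to the part of $(\tilde u,u^k)$ outside $S$. Writing $w_x=u^k_x/s_k$, we obtain a vector $\mu$ depending only on $(O^{k+1}_N,X^{k+1}_S)$ such that
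$$w_x-\mu_x=\langle\Pi^*D_mG_m^x,\mathbf n\rangle+o(1).\tag{17}$$
In particular, $w$ and $\mu$ are bounded in $L^2$.

If $m=k$, then $\Pi$ is the identity. Otherwise (13) applies with $m=m_0$. Combining (11)–(17) with $|W|\le(3KM)^d$ gives
$$\|\partial\log p_H+\Gamma^{-1}(w-\mu)\|_2\le\Delta+o(1),\qquad\Delta=C_MK^{d/2}\big(e^{-c_MK}+\vartheta(m_0)\big).\tag{18}$$

### B.4 From the score to total variation

Let $p$ be the conditional Lebesgue density of $w$, and let $\gamma$ be the density of $\mathcal N(\mu,\Gamma\otimes I_3)$. The event $|\mu|>\kappa^{1/8}$ has vanishing probability, and we discard it. Let $V$ be the ball of radius $\kappa^{1/8}$ about $\mu$. Both $\mathbb E\,p(V^c)$ and $\gamma(V^c)$ tend to zero.

On $V$ we have $s_k|w|\le2\kappa^{-3/8}$. In exponential coordinates, therefore, $\nabla\log p=(I+o(1))\,\partial\log p_H+o(1)$, with uniformly small errors. The Poincaré inequality for $\gamma$ on $V$, applied to $\sqrt{p/\gamma}$, and (18) give
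$$\mathbb E\min_{a\ge0}\int_V(\sqrt p-a\sqrt\gamma)^2\le C_M\,\mathbb E\int_V|\nabla\log(p/\gamma)|^2\,p\le C_M\Delta^2+o(1).$$
For the minimizing $a$, the square root of the first integral also bounds $|\sqrt{p(V)}-a\sqrt{\gamma(V)}|$. We may thus replace $a$ by 1 and $V$ by the whole space, at the cost of a constant factor and a further $o(1)$. By Cauchy–Schwarz,
$$\mathbb E\|p-\gamma\|_{TV}\le C_M\Delta+o(1).$$
Choose $K$, then $m_0$, then $\kappa$ large. The map $w\mapsto(e^{s_kw_x}\hat g_x)_x$ does not increase total variation, which completes the proof. ∎

## C Proof of Theorem 1

We use the following lemma, proved in Appendix E.

**Lemma 1.** *There is $\varepsilon_0=\varepsilon_0(d)>0$ such that (P1), (P2) and $\mathsf C(\varepsilon_0)$ imply (4).*

It remains to prove $\mathsf C(\varepsilon_0)$ at every stage. First fix $M\ge M_0$ so large that the right side of (4), with $|U|=M^d$ and $R=M/2$, is at most $\varepsilon_0/2$.

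**Stage 0.** Here the rotations are observed. With $\tilde t_i=g_it_i$, the measurements become $g_jt_{ij}\sim\mathcal N(\tilde t_j-\tilde t_i,\sigma^2I)$. Put $\alpha=\sigma^2/\sigma_p^2$. Given the values on $S\cup N^c$, the field $\tilde t$ is Gaussian with precision $\sigma^{-2}(\mathcal L+\alpha)$, where $\mathcal L$ is the Dirichlet graph Laplacian on $N\setminus S$. Its covariance is at least $\sigma^2/(4d+\alpha)$ times the identity.

The mean depends on the values in $N^c$ through the hitting law of a random walk that survives each step with probability at most $(1+\alpha/2d)^{-1}$. Reaching $N^c$ from $b$ takes at least $K$ steps. Let $\nu$ be the law on $b$ obtained by replacing the values in $N^c$ by zero. The two Gaussians have the same covariance, and their means differ in $L^2$ by at most $C\sigma_pK^{d/2}(1+\alpha/2d)^{-K}$. So $\mathsf C(\varepsilon_0)$ holds for all large $K$, whatever the value of $\kappa$.

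Fix such a $K$, and then $\kappa_0$, so that Proposition 2 holds with $\varepsilon=\varepsilon_0/2$.

**From stage $k$ to stage $k+1$.** Let $b,N,S,W$ be as in Proposition 2, and let $\mathcal G$ be as in (16). Apply (4) at stage $k$ with $U=b$, $\Lambda=b^+$, $R=M/2$ and fixed set $S\cap\Lambda$. It says that
$$\nu'=\operatorname{Law}(X^k_b\mid O^k_\Lambda,X^k_{S\cap\Lambda})$$
approximates the law of $X_b^k$ given $(O^k,X^k_{S\cup\Lambda^c})$ with error at most $\varepsilon_0/2$.

Conditioning also on $g^{k+1}$ changes nothing, because $g^{k+1}$ is independent of $X^k$ given $O^k$. The resulting $\sigma$-field contains $\sigma(\mathcal G,g^k_W)$. Moreover, $\nu'$ is a function of $(O_N^{k+1},X_S^{k+1},g^k_W)$. Hence
$$\operatorname{err}(X_b^k\mid\mathcal G,g_W^k;\nu')\le\varepsilon_0/2.$$

Draw $g^k_W$ from the law $\nu$ of Proposition 2, and then draw $X^k_b$ from $\nu'$. This procedure depends only on $(O_N^{k+1},X_S^{k+1})$. It approximates the law of $(g^k_W,X_b^k)$ given $\mathcal G$ with error at most $\varepsilon_0$. Since $X_b^{k+1}$ is part of this pair, $\mathsf C(\varepsilon_0)$ holds at stage $k+1$. ∎

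## D Proof of Theorem 2

Let $\tau>0$ be an accuracy to be chosen below. Take a power of two $R=O(\log^6(1/\tau))$ for which the right side of (4), with $U$ a single tile, is at most $\tau$.

**Rounding.** With probability at least $1-\tau$, all coordinates of all $t_i$ and $t_{ij}$ are bounded by a polynomial in $n/\tau$. On inputs that violate this bound, the algorithm returns an arbitrary value. Within the bound, the log joint density is Lipschitz in the latent variables, with constant polynomial in $n\kappa/\tau$. The rotations $a_x$ depend only on the data, which we do not round.

Partition $SO(3)$ and the range of $t_i$ into $(n\kappa/\tau)^{O(1)}$ small bins of known volume. Replace each latent variable in the density by a representative of its bin, and compute the normalizers of the block factors by three-dimensional quadrature. For fine enough bins this changes the density by a factor $1+O(\tau)$. On every sub-box and at every stage, the resulting truncated and normalized law $\bar p$ is within $O(\tau)$ of the true law. We identify a distribution on bins with the distribution that is uniform within each bin.

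Grids of side less than $K$ can now be handled by enumeration, so assume the side is at least $K$.

**Error.** Let $\delta_k$ be the supremum, over boxes, sets $S$ and orderings, of
$$\mathbb E\|q_k-\operatorname{Law}(X^k_{S^c}\mid O^k,X_S^k)\|_{TV}.$$
The expectation is over the seeds and over independent inputs drawn from the true law. Set $\delta_{-1}=0$. For fixed seeds, this error is a distance between two joint laws. Replacing the true law by $\bar p$ therefore changes it by $O(\tau)$.

By sequential coupling, the error of $q_k$ is at most the sum of the errors of the $q_k^b$, each computed with true inputs. Fix a tile $b$ and let $\Lambda$ consist of $b$ and its adjacent tiles. By Theorem 1 and convexity, both $\operatorname{Law}(X_b\mid O,X_S)$ and the corresponding conditional law for the model on $\Omega_b$ are within expected distance $\tau$ of $\operatorname{Law}(X_b\mid O_\Lambda,X_{S\cap\Lambda})$. At a cost $O(\tau)$, we may therefore work in the rounded model on $\Omega_b$.

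In that model put
$$Z(\mathbf h)=\sum_{\mathbf x}\bar p(\mathbf h,\mathbf x),\qquad e(\mathbf h)=\|q_{k-1}(\cdot\mid\mathbf h)-\bar p(\cdot\mid\mathbf h)\|_{TV}.$$
Given the top layer, the law of the lower part does not involve $g^k$. It is thus the target of a stage-$(k-1)$ call, and $\mathbb E\,e(\mathbf h)\le\delta_{k-1}+O(\tau)$ when the inputs and $\mathbf h$ follow $\bar p$.

The stage-$k$ seed is independent of the inputs and of the lower seeds. Averaging over it alone,
$$\mathbb E|\hat Z(\mathbf h)-Z(\mathbf h)|\le\sum_{\mathbf x}\big|\bar p(\mathbf h,\mathbf x)-Z(\mathbf h)q_{k-1}(\mathbf x\mid\mathbf h)\big|=2Z(\mathbf h)e(\mathbf h).$$
The distance from $\rho$ to $Z/\sum Z$ is at most $\sum|\hat Z-Z|/\sum Z$. Its mean is therefore at most $2\,\mathbb Ee(\mathbf h)$. This step needs no independence between different $\mathbf h$. Drawing the lower part adds another $\mathbb Ee(\mathbf h)$. Summing over at most $n$ tiles,
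$$\delta_k\le n(3\delta_{k-1}+C\tau).$$

The same bound holds at the last stage, and $k_*=O(\log n)$. Hence $\delta_{k_*}\le\delta$ for some $\tau$ with $\log(1/\tau)=O(\log^2(n/\delta))$. Averaging over the seeds and discarding the block variables cannot increase the error.

**Time.** Computing all $a_x$ and $Y^k$ takes time $(n\kappa)^{O(1)}$. Put $\ell=\log(n\kappa/\delta)$, so that $R=O(\ell^{12})$. A top layer has $O(R^d)$ sites in $\Omega_b$, and at most $(KM)^d$ sites at the last stage. Each site has $\exp(O(\ell^2))$ bins, so $\mathbf h$ takes $\exp(O(\ell^{12d+2}))$ values.

Sampling or evaluating $q_k$ thus needs $\exp(O(\ell^{12d+2}))$ operations and calls to stage $k-1$. There are $O(\ell)$ stages, so the total time is $\exp(O(\ell^{12d+3}))$. ∎

## E Technical Results

### E.1 Proof of Lemma 1

We first prove a bound over a limited range of distances.

**Claim.** *Assume (P1), (P2) and $\mathsf C(\varepsilon)$, and let $r\ge1$ be an integer with $r^d\varepsilon\le1$. For sets of cells $U,S\subset\Lambda$ with $\operatorname{dist}(U,\Lambda^c)>r$, the left side of (4) is at most $C|U|e^{-c\sqrt r}$.*

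*Local errors.* For each cell $b$, let $e_b\in[0,1]$ be the random total variation distance in the criterion, maximized over all subsets of $N(b)\setminus\{b\}$. Then $\mathbb Ee_b\le C\varepsilon$. By (P1), $e_b$ depends only on $(X,O)$ within distance 2 of $b$. By (P2), the cells split into $7^d$ classes, within each of which the $e_b$ are independent.

Fix $a\in U$, and let $\Xi$ be the sum of $e_b$ over the cells within distance $r$ of $a$. Hölder's inequality across the classes gives
$$\mathbb E\exp\Xi\le\exp(Cr^d\varepsilon)\le C.\tag{19}$$

*The coupling.* We construct two copies $(X,O)$ and $(X',O')$, each with the true law. First draw $(O,X_{S\cup\Lambda^c})$ and its primed version so that they share $(O_\Lambda,X_S)$ and are conditionally independent given it. We then reveal the remaining cells, using in each copy its own conditional law given what has been revealed. For any such construction, the left side of (4) is at most $\mathbb P(X_U\ne X'_U)$.

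Start with $\mathcal D=\Lambda^c$. While there is an unrevealed cell $b$ at distance exactly 2 from $\mathcal D$, reveal it in both copies by a maximal coupling. If the two values differ, call $b$ a *failure* and add it to $\mathcal D$. Throughout, all revealed cells outside $\mathcal D$ agree.

When $b$ is selected, $N(b)$ is disjoint from $\mathcal D$. The two copies therefore have the same $O_{N(b)}$ and the same revealed values in $N(b)$, and hence the same $\nu$ in the criterion. Let $\mathcal F_s$ be the history just before this step. By convexity,
$$\mathbb P(b\text{ fails}\mid\mathcal F_s)\le\mathbb E[e_b+e_b'\mid\mathcal F_s].\tag{20}$$

At termination, all cells at distance 2 from $\mathcal D$ are revealed and agree. By (P1), we can couple all remaining cells at distance at least 3 from $\mathcal D$ identically. So $X_a\neq X'_a$ requires a failure within distance 1 of $a$. Every failure is joined to $\Lambda^c$ by a chain of failures with steps of length 2. A disagreement at $a$ therefore requires at least $r/2$ failures within distance $r$ of $a$.

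*Counting failures.* Consider the martingale $\mathcal M_s=\mathbb E[\Xi+\Xi'\mid\mathcal F_s]$. By (19) and Doob's inequality for $\exp(\mathcal M_s/2)$,
$$\mathbb P\big(\max_s\mathcal M_s>\sqrt r\big)\le Ce^{-\sqrt r/2}.$$

Count the failures within distance $r$ of $a$, and stop counting once $\mathcal M$ has exceeded $\sqrt r$. Each cell is selected at most once. By (20), the conditional expected number of further counted failures after any stopping time is at most $\sqrt r$. By Markov's inequality, each further batch of $\lceil2\sqrt r\rceil$ counted failures has conditional probability at most $1/2$. So $r/2$ counted failures occur with probability at most $Ce^{-c\sqrt r}$. A union bound over $a\in U$ proves the claim.

*Iteration.* Properties (P1) and (P2) remain true when tiles are regarded as cells. By the claim, $\mathsf C(r^{-d})$ for cells implies $\mathsf C(Cr^de^{-c\sqrt r})$ for $r$-tiles. Choose a power of two $r_0$ such that $Cr^de^{-c\sqrt r}\le r^{-2d}$ for all $r\ge r_0$. Put $\varepsilon_0=r_0^{-d}$ and $r_{i+1}=r_i^2$. By induction, tiles of side $r_i/r_0$ satisfy $\mathsf C(r_i^{-d})$.

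Given $R$, let $r=\lfloor R^{1/3}\rfloor$, and let $i$ be minimal with $r_i\ge r$. Then $r_i/r_0$ is a power of two no larger than $r^2$, so it divides $R$. Measured in tiles of that side, $\operatorname{dist}(U,\Lambda^c)>r$. The claim applied to these tiles gives (4). ∎

### E.2 The linear model

**Lemma 2.** *In the setting of Section B.1, the pairs $G^x_m$ are well defined and (11)–(13) hold.*

*Proof of (11).* For a level-$(k+1)$ block $B$, let $\mathcal E_B(f)$ be the sum of squares of the entries of $D_mf$ inside $B$. The last two components of $D_mf$ control the mean of $\phi$ on $B$. The first controls its variance, by the grid Poincaré inequality. The second then controls $h$. Thus
$$M^{-md}\sum_B\phi^2+\sum_Bh^2\le C_M\mathcal E_B(f).\tag{21}$$
In particular $D_m$ is injective, so $G_m^x$ exists and is unique. For $a\in\mathbb R^W$,
$$a^\top\Gamma_ma=\sup_{f\text{ admissible}}\big(2a\cdot h-|D_mf|^2\big).\tag{22}$$
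The upper bound on $\Gamma_m$ follows from (21). For the lower bound, take $h$ to be a small multiple of $a$, with $\phi=0$, or with $\phi=h$ if $m=0$.

*Proof of (12).* Let $\theta$ take values in $[0,1]$ and be 1-Lipschitz in block units. The product rule and (21) show that the squared entries of $D_m(\theta f)$ at a block sum to at most $C_M$ times those of $D_mf$ at that block and its neighbors. Here each edge is assigned to the block of its first endpoint.

Let $E(r)$ be the sum of squared entries of $D_mG^x_m$ at blocks whose distance from the block of $x$ is at least $r$. Take $\theta=0$ on blocks up to distance $r$, and $\theta=1$ from distance $r+2$ on. By (10), $\langle D_mG_m^x,D_m(\theta G_m^x)\rangle=0$. It follows that
$$E(r+4)\le C_M\big(E(r-1)-E(r+4)\big).$$
Since $E(0)=(\Gamma_m)_{xx}\le C_M$, iteration gives $E(r)\le C_Me^{-c_Mr}$. The function $1-\chi$ vanishes within distance $K/4-2$ of $x$, so (12) follows.

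*Proof of (13).* By Cauchy–Schwarz along paths, $\sum|\mathcal T^jF|^2\le M^{j(2-d)}\sum|F|^2$. Hence $\Pi$ is a contraction. Also
$$\Pi D_{m'}(\phi,h)=D_m(\operatorname{avg}\phi,h),$$
and averaging preserves admissibility. Write $V(m,\lambda)=(\Gamma_m)_{xx}$. By (10),
$$\langle\Pi^*D_mG_m^x,D_{m'}G_{m'}^x\rangle=V(m',\lambda).$$
Expanding the square, we get
$$|\Pi^*D_mG_m^x-D_{m'}G_{m'}^x|^2\le V(m,\lambda)-V(m',\lambda).$$
Thus $V(m,\lambda)$ is nonnegative and nonincreasing in $m$, so it converges.

By (22), $V(m,\lambda)\le V(m,\lambda')\le(\lambda'/\lambda)V(m,\lambda)$ whenever $\lambda\le\lambda'$. These functions of $\lambda$ are therefore uniformly Lipschitz, and they converge uniformly on $[1,2]$. Finally, for fixed $M$ and $K$ there are only finitely many configurations $(N,S,x)$, up to translation and rescaling. Taking the maximum over them gives $\vartheta(m)\to0$. ∎
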